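\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\scX}{\mathcal{X}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\Na}{\mathrm{Na}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ve}{\varepsilon}
\newcommand{\seedp}{\textsc{SeedProbe}}
\newcommand{\hubp}{\textsc{HubProbe}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\title{\bf Active Link Classification with Arbitrarily Many Clusters:
A Tight Lower Bound for Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cesa-Bianchi, Gentile, Vitale and Zappella bounded the mistakes of an active link
classifier by a multiple of the two-cluster correlation clustering index. We determine what
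is lost when the number of clusters is unrestricted. Charge a fixed price for each query and
one unit for each mistake. On every graph, the optimal cost of learning a perfectly
clusterable labeling is, up to universal constants, the largest sum of h-indices that one
partition of the nodes induces on their neighborhoods. The lower bound holds for adaptive
randomized learners, and an efficient algorithm matches it. We also give an efficient
non-adaptive algorithm for arbitrary labelings, which is optimal among non-adaptive learners
on all bipartite and all regular graphs. Finally, we show that adaptivity lowers the cost by
a factor of at most $\scO(\sqrt{\log |V|})$, and we construct graphs attaining this factor.
\end{abstract}

\section{Introduction}
The links of a social or biological network often carry a sign: trust or distrust,
activation or inhibition. It is usually easier to see that a link exists than to find out
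its sign. In \textsl{active link classification}, a learner who knows the graph $G=(V,E)$
pays to observe the signs of some edges and then predicts the others.

The usual assumptions on the signs come from the theory of social balance. In the strong
form of the theory~\cite{CH56} the nodes split into two opposing camps. In the weak
form~\cite{Dav67} there may be any number of camps. The distances of a labeling from these
two ideals are the correlation clustering indices $\Delta_2$ and $\Delta$ of~\cite{BBC04}.
Cesa-Bianchi, Gentile, Vitale and Zappella~\cite{CGVZ12} built a theory of link
classification on these indices. Their online and batch bounds are in terms of $\Delta$.
In the active setting they switch to $\Delta_2$, and obtain
$\scO(\Delta_2\,\rho^{3/2}\sqrt{|V|})$ mistakes from $\scO(|E|/\rho)$ queries, for
$3<\rho\le|E|/|V|$. It is natural to ask how much of this guarantee survives with $\Delta$
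in place of $\Delta_2$.

Later work answered this question for cliques. With $Q$ queries one can find a clustering
with $3\Delta+\scO(|V|^3/Q)$ expected violations~\cite{BGK13,BCPV19,GKBT20}. The additive
term is necessary even if the queries are chosen adaptively, so adaptivity improves it by at
most a constant factor~\cite{BCPV19,GKBT20}. Cliques with a bounded number of clusters are
treated in~\cite{ABE14}. For general graphs and unrestricted clusterings, the only upper
bounds we know of are inherited from passive or online learning ---see,
e.g., \cite{CGVZ12,HKS12,GHP13,Chr14}. Their additive term is at best of order $|V||E|/Q$,
whatever the shape of the graph. The general lower bound \cite[Theorem~7]{CGVZ12} vanishes
on labelings without violations.

In this paper, we find the unavoidable additive term on every graph and at every price of a
query. It is given by a parameter $H(G)$, which resembles the h-index of bibliometrics. We
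prove that every learner pays at least $H(G)/16$ on some labeling with $\Delta=0$
(Theorem~\ref{t:lower}), and that an efficient adaptive learner pays $\scO(H(G))$ on all such
labelings (Theorem~\ref{t:main}). This determines the whole tradeoff between queries and
mistakes up to constants. For the non-adaptive protocol of~\cite{CGVZ12}, we give an efficient
learner that uses $Q$ queries and makes
\[
(1+\ve)\Delta+\scO\Bigl(\frac{1}{\ve Q}\Bigl(\sum_{v\in V}\sqrt{d_v}\Bigr)^2\Bigr)
\]
expected mistakes on any signed graph, where $d_v$ is the degree of $v$
(Theorem~\ref{t:naupper}). A second lower bound shows that this learner is optimal within
its protocol on every bipartite graph. We then construct bipartite graphs on which, with the
same number of queries, adaptive learners make $\Omega(\log|V|)$ times fewer mistakes than
non-adaptive ones. In total cost the gap is $\Theta(\sqrt{\log|V|})$, which is the largest
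possible (Theorem~\ref{t:gap}).

\section{Preliminaries}\label{s:prel}
Let $G=(V,E)$ be a simple undirected graph. We write $N(v)$ for the set of neighbors of $v$,
and $d_v=|N(v)|$. Given a labeling $Y\in\{-1,+1\}^E$, a partition of $V$ into clusters
\textsl{violates} the negative edges inside clusters and the positive edges between them.
The index $\Delta(Y)$ is the least number of edges violated by a partition.

A learner knows $G$ and may be randomized. It queries the labels of some edges and predicts
all the others. The predictions need not come from a partition. A \textsl{non-adaptive}
learner chooses its query set before seeing any label, as in~\cite{CGVZ12}. An
\textsl{adaptive} learner may use earlier answers. Given a price $\mu>0$, the \textsl{cost}
of a run is
\[
\mu\times(\text{number of queries})+(\text{number of mistakes})~.
\]
For an integer $0\le K\le|E|$, let $\Ad(G,K)$ be the minimum, over adaptive learners, of the
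largest expected cost on a labeling with $\Delta(Y)\le K$. Define $\Na(G,K)$ in the same way
for non-adaptive learners. We say that a learner has \textsl{budget} $Q$ if its expected
number of queries is at most $Q$ whenever $\Delta(Y)=0$. All hidden constants are universal.
In particular, they do not depend on $\mu$.

The \textsl{h-index} of a finite list $a$ of nonnegative numbers, sorted as
$a_1\ge a_2\ge\cdots$, is
\[
h(a)=\max_i\,\min\{\mu i,\,a_i\}~.
\]
For $\mu=1$ and integer entries this is the index of Hirsch~\cite{Hir05}. For a partition $P$
of $V$, let $h_v(P)$ be the h-index of the list $\bigl(|C\cap N(v)|\bigr)_{C\in P}$. Thus,
when $\mu=1$, $h_v(P)$ is the largest $k$ such that $k$ clusters contain at least $k$
neighbors of $v$ each. Our two graph parameters are
\[
H(G)=\max_P\sum_{v\in V}h_v(P)
\qquad\text{and}\qquad
\Phi(G)=\sum_{v\in V}\phi(d_v)~,
\]
where $\phi(d)=\min\{d,\,\mu d,\,\sqrt{\mu d}\}$. We write $H_\mu$ and $\Phi_\mu$ when the
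price varies. Up to a constant, $\phi(d_v)$ is the maximum of $h_v(P)$ over $P$. So $\Phi$
lets each node have its own worst partition, whereas $H$ requires one partition for all nodes.

To compare the two, we group the nodes by degree. For $j\ge0$ let
\[
D_j=4^j\max\{\mu,1/\mu\}\qquad\text{and}\qquad b_j=\sqrt{\mu D_j}=2^j\max\{\mu,1\}~.
\]
The \textsl{level} of $v$ is the least $j\ge 0$ with $d_v\le D_j$. The level of an edge is the
smaller of the levels of its endpoints. Let $n_j$ be the number of nodes of level $j$, and
$\Phi_j$ be their contribution to $\Phi(G)$. At level $0$ we have $\phi(d_v)=\min\{1,\mu\}d_v$.
At level $j\ge1$ we have $\phi(d_v)=\sqrt{\mu d_v}\in(b_j/2,b_j]$, so that
\begin{equation}\label{e:level}
n_jb_j\le2\Phi_j\qquad(j\ge1)~.
\end{equation}
The next lemma\footnote{Proofs are collected in the appendices.} places $H$ between two
norms of the sequence $(\Phi_j)$.

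\begin{lemma}\label{l:norms}
For every $G$ and $\mu$, we have
$\ \frac{1}{321}\bigl(\sum_j\Phi_j^2\bigr)^{1/2}\le H(G)\le\sum_j\Phi_j=\Phi(G)$.
\end{lemma}
At most $2+\log_4|V|$ levels are nonempty. Hence $\Phi(G)=\scO\bigl(H(G)\sqrt{\log|V|}\bigr)$
on all graphs, and $H(G)=\Theta(\Phi(G))$ on regular graphs.

\section{Lower bounds}\label{s:lower}
In this section we give one lower bound for each of the two protocols.

\subsection{Adaptive learners}
On cliques, the hard instances of~\cite{BGK13,GKBT20} fix a number of equal clusters and
attach each remaining node to a random one of them. We use the same idea, but we start from an
arbitrary partition and let each node choose among the clusters that are largest in its own
neighborhood.

\begin{theorem}\label{t:lower}
For every $G$, $\mu$ and $K$,
\[
\Ad(G,0)\ge\tfrac1{16}H(G)\qquad\text{and}\qquad\Ad(G,K)\ge\tfrac14\min\{K,\mu|E|\}~.
\]
\end{theorem}
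The second inequality is the adaptive counterpart of \cite[Theorem~7]{CGVZ12}. By the first
one, a learner with budget $Q$ makes at least $H_\mu(G)/16-\mu Q$ expected mistakes on some
labeling with $\Delta(Y)=0$, for every $\mu$. For example, let $G$ be $d$-regular, let
$c=1/(16\cdot321)$, and let $|V|\le Q\le c|E|$. The price $\mu=d\,(c|V|/2Q)^2$ lies in
$[1/d,d]$, so Lemma~\ref{l:norms} gives
\begin{equation}\label{e:regular}
\Omega\bigl(|V||E|/Q\bigr)
\end{equation}
mistakes. On cliques this is $\Omega(|V|^3/Q)$. The bound stated in~\cite{BCPV19} for
$\Delta=0$ is $\Omega(|V|^2/\sqrt Q)$.

\subsection{Non-adaptive learners}
A non-adaptive learner cannot aim its queries at a cluster it has discovered. The adversary
therefore needs only one cluster of each size, and can attack all levels at once.

\begin{theorem}\label{t:nalower}
For every $G$, every $\mu$, and every independent set $I$ of $G$, we have
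$\Na(G,0)\ge\frac1{32}\sum_{v\in I}\phi(d_v)$. In particular,
$\Na(G,0)\ge\Phi(G)/(32\chi)$, where $\chi$ is the chromatic number of $G$.
\end{theorem}
Let $S=\sum_v\sqrt{d_v}$. Since $\phi(d)\ge\sqrt{\mu d}-\max\{1,\mu\}$, we have
$\Phi_\mu(G)\ge\sqrt\mu\,S-(1+\mu)|V|$. Taking $\sqrt\mu=S/(128(Q+|V|))$ shows that, on a
bipartite graph, every non-adaptive learner with budget $Q$ makes at least
\begin{equation}\label{e:bip}
\frac{S^2}{2^{14}\,(Q+|V|)}-|V|
\end{equation}
expected mistakes on some labeling with $\Delta(Y)=0$.

\begin{remark}\label{r:three}
If all nodes of $I$ have the same degree, three clusters suffice for
Theorem~\ref{t:nalower}. So on regular bipartite graphs, three clusters already force
(\ref{e:regular}) on non-adaptive learners. With two clusters and no violations, the
algorithm of~\cite{CGVZ12} makes no mistakes.
\end{remark}

\section{Matching algorithms}\label{s:upper}
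We now show that the lower bounds are tight. Both of our algorithms query all edges of level
$0$ if $\mu\le1$, and predict them arbitrarily if $\mu>1$. This costs at most $\Phi_0$.

\subsection{A non-adaptive algorithm for arbitrary labelings}
We start from an online classifier, which predicts each edge of a sequence before seeing its
label. As in~\cite{HKS12}, partitions are relaxed to positive definite matrices. The
log-determinant regularizer, and its use to remove a logarithmic factor, are due to
Christiano~\cite{Chr14} ---see also~\cite{MHT18}. We need the following variant.

\begin{lemma}\label{l:online}
For every $0<\ve\le1$ there is a polynomial-time randomized online classifier with the
following property. On any fixed sequence of distinct labeled edges over $n$ nodes, of which
some partition violates at most $K$, it makes at most $(1+\ve)K+16n/\ve$ expected mistakes.
\end{lemma}
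The active learner trains a separate copy of this classifier for each level $j\ge1$, on a
random sample containing at most a fraction $1/b_j$ of the edges of that level. So the sampling
rate of an edge is roughly proportional to the inverse square root of the smaller degree of
its endpoints.

\begin{theorem}\label{t:naupper}
For every $\mu$ and $0<\ve\le1$ there is a polynomial-time non-adaptive learner that, on every
signed graph $(G,Y)$, makes at most $2\Phi(G)/\mu$ queries and at most
$(1+\ve)\Delta(Y)+64\,\Phi(G)/\ve$ expected mistakes. With $\sqrt\mu=2S/Q$, it makes at most
$Q$ queries and at most $(1+\ve)\Delta(Y)+128\,S^2/(\ve Q)$ expected mistakes.
\end{theorem}
A learner can also query every edge. Writing $\kappa=\min\{K,\mu|E|\}$, we obtain
\begin{equation}\label{e:sandwich}
\Omega\bigl(H(G)+\kappa\bigr)\le\Ad(G,K)\le\Na(G,K)\le\scO\bigl(\Phi(G)+\kappa\bigr)~.
\end{equation}
On regular graphs all four quantities have the same order. On bipartite graphs,
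$\Na(G,K)=\Theta(\Phi(G)+\kappa)$ by Theorem~\ref{t:nalower}.

\subsection{An adaptive algorithm for clusterable labelings}\label{ss:adaptive}
Throughout this subsection we assume $\Delta(Y)=0$. We predict by \textsl{closure}: an edge
is predicted $+1$ if and only if its endpoints are joined by a path of queried positive edges.
This rule never errs on a negative edge.

Suppose we knew how the true partition $P$ splits $N(v)$. We could then \textsl{probe} each
cluster containing more than $h_v(P)$ neighbors of $v$, by querying one edge from $v$ to it.
The queries would cost at most $h_v(P)$. If no probe succeeded, $v$ would have at most
$h_v(P)$ positive edges.

There are two obstacles. First, learning the neighborhoods through Theorem~\ref{t:naupper}
costs order of $\Phi(G)$, which is too much. Second, $H(G)$ only controls h-indices evaluated at a
\emph{common} partition, so nodes that share neighbors cannot use unrelated estimates of $P$.
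On the other hand, Lemma~\ref{l:norms} allows an overhead of $\sum_j2^{-\gamma j}\Phi_j$ for
any constant $\gamma>0$. Within this overhead we construct a partition $P^*$ that refines $P$,
and we probe the classes of $P^*$.

We first describe a subroutine, \seedp, suited to graphs whose degrees are not too far apart
(Figure~\ref{f:seed}). Each node is represented by a pivot, taken from a sparse random set of
seeds. Pivots are standard in correlation clustering on cliques~\cite{ACN08,BGK13}. In a
general graph two pivots need not be adjacent, so we link them through sampled edges. Since
seeds are few, a low sampling rate is enough. The resulting partition $P^*$ is never computed
in full. It is evaluated only on a second random set of nodes, which is independent of it.

\begin{figure}[t]
\hrule\vspace{.06in}
\noindent\seedp$(G,D)$\qquad All degrees are at most $D$, and $b=\sqrt{\mu D}\ge1$.
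\begin{enumerate}
\item Make each node a \textsl{seed} independently with probability $\eta=b^{-4/5}$. For each
$v$, order $N(v)$ uniformly at random. The \textsl{pivot} $p(v)$ is the first seed in this
order that is joined to $v$ by a positive edge, if there is one. To \textsl{locate} $v$ means
to query its edges to seeds, in order, until $p(v)$ is found or none is left. No query is made
in this step.
\item \textsl{Mark} each edge independently with probability $q=b^{-6/5}$, and query the
marked edges. For each positive marked edge, locate both endpoints, and link their pivots if
both exist. The links split the seeds into connected \textsl{groups}. Let $P^*$ put two nodes
in the same class if their pivots are in the same group. Nodes without a pivot are singletons.
\item Put each node in a set $R$ independently with probability $\sigma=b^{-2/5}$. Locate all
nodes of $R$, thus learning the restriction of $P^*$ to $R$.
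\item For each node $v$, let $z_C=|C\cap N(v)\cap R|/\sigma$ for $C\in P^*$. Probe every class
with $z_C>h(z)$, by querying one edge from $v$ to $C\cap R$.
\item Predict by closure.
\end{enumerate}
\hrule
\caption{\label{f:seed}The subroutine \seedp.}
\end{figure}

\begin{lemma}\label{l:near}
Let $G$ have $n$ nodes and degrees at most $D$, with $b=\sqrt{\mu D}\ge1$. If $\Delta(Y)=0$,
the expected cost of \seedp$(G,D)$ is at most $3H(G)+15\,n\,b^{4/5}$.
\end{lemma}

Now let $G$ be arbitrary. An edge whose endpoints have levels $1\le i\le j$ is \textsl{near}
if $j<1.1\,i$, and \textsl{far} otherwise. The \textsl{tail} of a far edge is its endpoint of
lower level, and the \textsl{head} is the other one. Let $N^\uparrow(v)$ be the set of heads of
the far edges with tail $v$. Heads have such large degrees that we can afford to make all of
them seeds. This gives the second subroutine, \hubp\ (Figure~\ref{f:hub}). It collects the
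links from all levels before making any probe, so all levels use the same partition.

\begin{figure}[t]
\hrule\vspace{.06in}
\noindent\hubp$(G)$\qquad Only far edges are queried and predicted.
\begin{enumerate}
\item For each $v$, order $N^\uparrow(v)$ uniformly at random. Define $p(v)$, and what it
means to locate $v$, as in \seedp, with all nodes of $N^\uparrow(v)$ as seeds.
\item Mark each far edge of level $i$ independently with probability $q_i=2^{-i/20}/b_i$, and
query the marked edges. For each positive marked edge with tail $v$ and head $u$, locate $v$
and link $p(v)$ to $u$. Let $P^*$ be the partition of $V$ into the components formed by all
the links.
\item For each node $v$, let $a_C=|C\cap N^\uparrow(v)|$ for $C\in P^*$. Probe every class with
$a_C>h(a)$, by querying one edge from $v$ to $C\cap N^\uparrow(v)$.
\item Predict by closure.
\end{enumerate}
\hrule
\caption{\label{f:hub}The subroutine \hubp.}
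\end{figure}

\begin{lemma}\label{l:far}
If $\Delta(Y)=0$, the expected cost of \hubp$(G)$ is at most
$2H(G)+8\sum_{j\ge1}2^{-j/22}\Phi_j$.
\end{lemma}

For $k\ge0$, let $G_k$ consist of the nodes with level in $[1.1^k,1.1^{k+2})$ and the near
edges with level in $[1.1^k,1.1^{k+1})$. The full algorithm handles the edges of level $0$ as
described above and runs \hubp$(G)$. For each nonempty $G_k$ it also runs \seedp$(G_k,D_J)$,
where $J$ is the highest level of a node of $G_k$. Levels always refer to degrees in $G$.
The algorithm only samples, sorts and computes connected components, so it runs in nearly
linear time. It never computes $H(G)$.

\begin{theorem}\label{t:main}
For every $G$, every $\mu$, and every $Y$ with $\Delta(Y)=0$, the expected cost of the full
algorithm is $\scO(H(G))$. Hence $\Ad(G,0)=\Theta\bigl(H(G)\bigr)$.
\end{theorem}
Since this holds at every price, it also settles the problem with a budget. For $Q>0$ let
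$M^*(Q)=\sup_{\mu>0}\bigl(H_\mu(G)-\mu Q\bigr)$.

\begin{corollary}\label{c:budget}
On every graph, each learner with budget $Q$ makes at least $M^*(16Q)/16$ expected mistakes on
some labeling with $\Delta(Y)=0$. Conversely, some learner with budget $\scO(Q)$ makes
$\scO(M^*(Q))$ expected mistakes on all such labelings.
\end{corollary}

\section{The value of adaptivity}\label{s:gap}
On bipartite graphs we now know that $\Na(G,0)/\Ad(G,0)=\Theta(\Phi(G)/H(G))$. To make this
ratio large, we let nodes of $L$ different degrees draw their neighbors at random from one small
set of hubs. For $\mu=1$, a node of degree $d$ is hardest when the hubs are split into about
$\sqrt d$ equal clusters. No partition does this for all $L$ degrees at once. If the
adversary devotes a fraction $1/L$ of the hubs to each degree, it loses a factor $\sqrt L$. We
show that no partition does better.

\begin{theorem}\label{t:gap}
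For all $G$, $\mu$ and $K$, we have $\Na(G,K)=\scO\bigl(\sqrt{\log|V|}\bigr)\,\Ad(G,K)$.
Conversely, for infinitely many $n$ there is a bipartite graph $G$ with $n$ nodes such that,
for $\mu=1$,
\[
\Ad(G,0)=\scO\bigl(n\sqrt{\log n}\bigr)\qquad\text{and}\qquad\Na(G,0)=\Omega(n\log n)~.
\]
On these graphs, every non-adaptive learner with budget $\scO(n\sqrt{\log n})$ makes
$\Omega(n\log^{3/2}n)$ expected mistakes on some labeling with $\Delta(Y)=0$.
\end{theorem}

\begin{remark}
The gap depends on how the neighborhoods overlap. Arrange the hubs of the construction in a
square array. Rewire every other node $v$, keeping its degree, so that $N(v)$ contains a square
subarray of side $\lfloor\sqrt{d_v}\rfloor$. The partition into rows gives
$h_v\ge\lfloor\sqrt{d_v}\rfloor$, so adaptive learners also pay $\Omega(n\log n)$ on the
rewired graph.
\end{remark}

\section{Conclusions and open problems}
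When the number of clusters is unrestricted, active link classification has a cost even in the
absence of violations. We showed that this cost is $\Theta(H(G))$ on every graph, and that
giving up adaptivity multiplies it by $\Theta(\sqrt{\log|V|})$ in the worst case. We made no
attempt to optimize the constants.

Two questions remain. Our adaptive algorithm assumes $\Delta(Y)=0$, and we do not know whether
$\Ad(G,K)=\scO(H(G)+K)$ on all graphs. Also, we have not determined $\Na(G,K)$ up to a constant
on graphs that have both a large chromatic number and many nonempty levels. In both cases,
(\ref{e:sandwich}) gives the answer to within a factor $\scO(\sqrt{\log|V|})$.

\appendix
\section{Proofs}
The h-index is nondecreasing in each entry. Moreover, for every $\theta\ge0$,
\begin{equation}\label{e:h}
\mu\,\bigl|\{i:a_i>h(a)\}\bigr|\le h(a)\le\max\bigl\{\theta,\ \mu\,|\{i:a_i>\theta\}|\bigr\}~.
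\end{equation}
Indeed, if exactly $k\ge1$ entries exceed $h(a)$, then $\min\{\mu k,a_k\}\le h(a)<a_k$ forces
$\mu k\le h(a)$. For the second inequality, each index $i$ of the sorted list satisfies
$a_i\le\theta$ or $i\le|\{i':a_{i'}>\theta\}|$. We also need two short lemmas.

\begin{lemma}\label{l:perturb}
Let $z$ be a random nonnegative list with $\E z_i=a_i$ and $\sum_i\Var\,z_i\le s$, where $s>0$.
Then $\E\,h(z)\le h(a)+2(\mu s)^{1/3}$.
\end{lemma}
\begin{proof}
Let $\lambda=(\mu s)^{1/3}$, and let $T$ count the indices with $z_i>a_i+\lambda$. Chebyshev's
inequality gives $\mu\,\E T\le\mu s/\lambda^2=\lambda$. By (\ref{e:h}), at most $h(a)/\mu+T$
entries of $z$ exceed $h(a)+\lambda$. By (\ref{e:h}) again, $h(z)\le h(a)+\lambda+\mu T$.
\end{proof}

\begin{lemma}\label{l:search}
Let $F_1,\dots,F_k$ be disjoint subsets of $F\subseteq E$. Let $Y^0$ be a labeling, and obtain
$Y^i$ from $Y^0$ by flipping the labels in $F_i$. For a deterministic adaptive learner, let
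$c_i$ be the cost incurred on the edges of $F$ when the labeling is $Y^i$. Then
\[
c_0+\frac1k\sum_{i=1}^kc_i\ \ge\ \frac1k\sum_{i=1}^k\min\{\mu k,|F_i|\}~.
\]
\end{lemma}
\begin{proof}
In the run on $Y^0$, let $T$ be the set of indices $i$ such that an edge of $F_i$ is queried,
and let $M_0$ be the number of mistakes in $F$. Then $c_0\ge\mu|T|+M_0$. For $i\notin T$ the runs
on $Y^0$ and $Y^i$ coincide, so each edge of $F_i$ is mispredicted in one of them, and
$M_0+c_i\ge|F_i|$. The left-hand side is therefore at least
$\mu|T|+\frac1k\sum_{i\notin T}|F_i|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:norms}]
The sorted list defining $h_v(P)$ has at most $d_v$ nonzero entries and satisfies
$i\,a_i\le d_v$. Hence $h_v(P)\le\phi(d_v)$, which is the upper bound.

For the lower bound it suffices to show that $\sum_jw_j\Phi_j\le321\,H(G)$ whenever $w_j\ge0$ and
$\sum_jw_j^2\le1$. Take the partition into singletons if $\mu\le1$, and the partition with one
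cluster if $\mu>1$. Then $h_v=\phi(d_v)$ at level $0$, and $h_v=b_0\ge2^{-j}\phi(d_v)$ at level
$j\ge1$. So the levels with $w_j\le2^{-j}$, which include level $0$, contribute at most $H(G)$.

For each remaining level $j$ let $\alpha_j=w_jb_j>\max\{1,\mu\}$. Create
$t_j=\lfloor\alpha_j/\mu\rfloor\ge\alpha_j/(2\mu)$ new colors, each of probability $\alpha_j/D_j$.
Their total probability is at most $\alpha_j^2/(\mu D_j)=w_j^2$. We may therefore let every node
draw a color independently, assigning the leftover probability to one extra color. Let $P$ be the
partition into color classes.

Let $v$ have such a level $j$, and consider one of the $t_j$ colors. The number $Z$ of neighbors
of $v$ with this color is binomial, with mean $\lambda>\alpha_j/4>1/4$. By the Paley--Zygmund
inequality,
\[
\Pr(Z\ge\alpha_j/8)\ge\Pr(Z\ge\lambda/2)\ge\frac14\cdot\frac{\lambda^2}{\lambda^2+\lambda}\ge\frac1{20}~.
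\]
Let $T$ count those of the $t_j$ colors for which $Z\ge\alpha_j/8$. Since $\mu T\le\alpha_j$, we have
$h_v(P)\ge\min\{\mu T,\alpha_j/8\}\ge\mu T/8$. Thus
$\E\,h_v(P)\ge\mu t_j/160\ge w_j\phi(d_v)/320$. Summing over $v$, the remaining levels contribute
at most $320\,H(G)$.
\end{proof}

For the next two theorems it is enough to give a distribution over labelings on which every
deterministic learner has the stated expected cost. A coloring of the nodes defines a labeling
with $\Delta=0$, whose positive edges are the monochromatic ones. A \textsl{private} color is one
used by no other node. Isolated nodes play no role and are ignored.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $P$ attain $H(G)$, use its clusters as colors, and write $h_v=h_v(P)$. For each $v$ there are
$k_v\ge h_v/\mu$ clusters that contain at least $h_v$ neighbors of $v$ each. Call them the list
of $v$. Independently, each node keeps its color with probability $1/2$, takes a private color
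with probability $1/4$, and takes a uniformly random color from its list with probability $1/4$.

Fix $v$, and let $C_1,\dots,C_k$ be its list. Let $a_i=|C_i\cap N(v)|$, and let $Z_i\le a_i$ count
the nodes of $C_i\cap N(v)$ that took the first option. Condition on the choices of all nodes other
than $v$. Let $F$ be the set of edges at $v$, and let $F_i$ be those leading to a node of color
$C_i$, so that $|F_i|\ge Z_i$. If $v$ takes a private color we get a labeling $Y^0$. If it takes
$C_i$ we get $Y^0$ with $F_i$ flipped. By Lemma~\ref{l:search}, the conditional expected cost on
$F$ is at least
\[
\frac1{4k}\sum_{i=1}^k\min\{h_v,Z_i\}\ \ge\ \frac1{4k}\sum_{i=1}^k\frac{h_vZ_i}{a_i}~,
\]
where we used $\mu k\ge h_v$ and $a_i\ge\max\{h_v,Z_i\}$. Since $\E Z_i=a_i/2$, the expected cost
on the edges at $v$ is at least $h_v/8$. Summing over $v$ counts each edge twice, which gives the
first inequality.

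For the second one let $K\ge1$, and split $E$ into $K$ blocks of at least $|E|/(2K)$ edges each.
Start from the all-positive labeling. Independently in each block, with probability $1/2$, flip one
uniformly random edge. Then $\Delta(Y)\le K$. Condition on all blocks but one, and apply
Lemma~\ref{l:search} with the single edges of that block as the sets $F_i$. The expected cost on
the block is at least $\frac12\min\{\mu|E|/(2K),1\}$. Now sum over the blocks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:nalower} and Remark~\ref{r:three}]
Each node outside $I$ takes color $s\in\{1,2,\dots\}$ with probability $2^{-s}$. For $v\in I$ choose
$s(v)\ge1$ so that $p=2^{-s(v)}$ satisfies $\phi(d_v)/(4d_v)<p\le\phi(d_v)/(2d_v)$. Node $v$
tosses a fair coin, and accordingly takes color $s(v)$ or a private color. All choices are
independent.

Fix a deterministic non-adaptive learner that queries $k$ edges at $v\in I$. If $k\ge d_v/2$, these
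queries cost at least $\phi(d_v)/2$. If $k\ge1/(2p)$, they cost at least
$\mu d_v/\phi(d_v)\ge\phi(d_v)$. Otherwise, with probability at least $1-kp\ge1/2$, none of the $k$
queried neighbors has color $s(v)$. On this event no answer depends on the coin of $v$, while the
coin decides the label of every edge from $v$ to a node of color $s(v)$. Each of the $d_v-k$ other
neighbors has this color with probability $p$, independently of the event. So the expected number
of mistakes at $v$ is at least $\frac12\cdot\frac12(d_v-k)p\ge\phi(d_v)/32$. No edge is incident to
two nodes of $I$, so these costs add up. The bound in terms of $\chi$ follows by taking the best
class of a proper coloring as $I$.

If all nodes of $I$ have the same degree, they share one value $s$. Merge all colors other than $s$
outside $I$ into a second color, and all private colors into a third. The labels of the edges at $I$
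do not change, and the other labels still do not depend on the coins. So the same argument applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:online}]
Let $\delta=\ve/4$, and let $\scX$ be the convex set of positive definite $n\times n$ matrices whose
diagonal entries equal $2$. If the $t$-th edge is $(u,v)$, let $\ell_t(X)=1-X_{uv}$ when it is
positive, and $\ell_t(X)=X_{uv}$ when it is negative. The classifier keeps a set $U$ of update
times. Let $X_t$ maximize
\[
f_t(X)=\ln\det X-\frac\delta2\sum_{s\in U,\,s<t}\ell_s(X)
\]
over $\scX$. The maximum exists because $\scX$ is bounded and $f_t$ tends to $-\infty$ near singular
matrices. The classifier predicts $+1$ with probability $((X_t)_{uv}-\delta)/(1-2\delta)$, clipped to
$[0,1]$. It adds $t$ to $U$ if $\ell_t(X_t)>\delta$. The probability of a mistake is zero for
$t\notin U$, and at most $(\ell_t(X_t)-\delta)/(1-2\delta)$ for $t\in U$.

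The second derivative of $\ln\det$ at $X\in\scX$ in a symmetric direction $Z$ is
$-\|X^{-1/2}ZX^{-1/2}\|_F^2$. This is at most $-Z_{uv}^2/4$, because
$|Z_{uv}|\le\sqrt{X_{uu}X_{vv}}\,\|X^{-1/2}ZX^{-1/2}\|_F$. Hence
$f_t(X)\le f_t(X_t)-(X-X_t)_{uv}^2/8$ on $\scX$. For $t\in U$ it follows that
\[
\max f_{t+1}\le\max f_t-\frac\delta2\ell_t(X_t)+\max_x\Bigl(\frac{\delta x}2-\frac{x^2}8\Bigr)
=\max f_t-\frac\delta2\bigl(\ell_t(X_t)-\delta\bigr)~.
\]
By Hadamard's inequality, $\max f_1=n\ln2$. Let $A$ be the $0/1$ same-cluster matrix of a partition
with at most $K$ violations. It is positive semidefinite, so $X=A+\mathrm{Id}$ lies in $\scX$ and has
$\ln\det X\ge0$. Also, $\ell_t(X)$ is $1$ if the $t$-th edge is violated and $0$ otherwise. So
$\max f_t\ge-\delta K/2$ at all times, and
\[
\sum_{t\in U}\bigl(\ell_t(X_t)-\delta\bigr)\le K+\frac{2n\ln2}{\delta}\le K+\frac{2n}\delta-1~.
\]
This holds for any choice of $U$. We may thus run the classifier with the entries of $X_t$ computed
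to within $1/n^2$, which takes polynomial time by convex programming and adds at most $1$ to the sum.
The claim follows from $1/(1-2\delta)\le1+\ve\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:naupper}]
Fix an optimal partition and a level $j\ge1$ having $m\ge1$ edges, of which the partition violates
$K_j$. We have $m\le n_jD_j$, and these edges touch at most $n_{\ge j}=\sum_{i\ge j}n_i$ nodes. Let
$s=\lceil m/b_j\rceil\le m$. Draw a random order $e_1,\dots,e_m$ of the edges and a uniform
$\tau\in\{0,\dots,s-1\}$. Query $e_1,\dots,e_\tau$ and feed them to the online classifier. Predict each
other edge of the level as the classifier would if that edge came next.

The number of queries is less than $m/b_j\le n_jb_j/\mu\le2\Phi_j/\mu$. Given the queried edges,
$e_{\tau+1}$ is uniform among the others. So the expected number of mistakes is at most $m/s$ times
that of the online classifier on $e_1,\dots,e_s$. By Lemma~\ref{l:online}, this is at most
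\[
\frac ms\Bigl((1+\ve)\frac{sK_j}{m}+\frac{16n_{\ge j}}\ve\Bigr)\le(1+\ve)K_j+\frac{16}\ve\,n_{\ge j}b_j~.
\]
By (\ref{e:level}), $\sum_{j\ge1}n_{\ge j}b_j\le2\sum_{i\ge1}n_ib_i\le4(\Phi(G)-\Phi_0)$. Level $0$ adds
at most $\Phi_0/\mu$ queries or at most $\Phi_0$ mistakes. This proves the first claim. The second
follows from $\Phi(G)\le\sqrt\mu\,S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gap}]
The first claim follows from (\ref{e:sandwich}) and Lemma~\ref{l:norms}. For the construction let
$\mu=1$, so that $\Phi(G)=S$, and let $L$ be a large integer. Take a set $B$ of $4^L$ hubs and put
$W=|B|^3$. For $j=1,\dots,L$ take a set $A_j$ of $W/2^j$ further nodes, and join each of them to each hub
independently with probability $4^{j-L}$. Let $A=\bigcup_jA_j$. Then $|A|\le W$, $n=\Theta(W)$ and
$L=\Theta(\log n)$.

For $v\in A$, the value $h_v(P)$ depends only on the restriction of $P$ to $B$. Fix this restriction, and
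let $p_1\ge p_2\ge\cdots$ be the fractions of hubs in its clusters, padded with zeros. For $v\in A_j$, the
numbers of neighbors in the clusters have means $4^jp_i$ and total variance at most $4^j$. By
Lemma~\ref{l:perturb},
\[
\E\sum_{v\in A}h_v(P)\le\sum_{j=1}^L\frac W{2^j}\bigl(h(4^jp)+2\cdot4^{j/3}\bigr)
\le8W+W\sum_{j=1}^L2^{-j}h(4^jp)~.
\]
Grouping the indices $i$ into the ranges $[2^k,2^{k+1})$ gives
\[
2^{-j}h(4^jp)=\max_i\min\{i2^{-j},2^jp_i\}\le\sum_{k=0}^{2L}\min\{2^{k+1-j},\,2^jp_{2^k}\}~.
\]
Let $w_k=2^kp_{2^k}$. Since $p$ is nonincreasing, $\sum_kw_k\le2$. For $x,y\ge0$ we have
$\sum_j\min\{x2^{-j},y2^j\}\le4\sqrt{xy}$, since the sum splits into two geometric series with terms at most
$\sqrt{xy}$. By the Cauchy--Schwarz inequality,
\[
\sum_{j=1}^L2^{-j}h(4^jp)\le4\sum_{k=0}^{2L}\sqrt{2w_k}\le8\sqrt{2L+1}~.
\]
The variables $h_v(P)$ with $v\in A$ are independent and lie in $[0,2^L]$. By Hoeffding's inequality, their
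sum exceeds its mean by more than $W$ with probability at most $e^{-2W/4^L}=e^{-2|B|^2}$. There are at most
$|B|^{|B|}\le e^{|B|^2}$ partitions of $B$.

Next, $|\sqrt{d_v}-2^j|\le|d_v-4^j|/2^j$ gives $\E\sqrt{d_v}\ge2^j-1\ge2^{j-1}$ for $v\in A_j$. By
Hoeffding's inequality again, $\sum_{v\in A}\sqrt{d_v}\ge LW/2-W$ except with probability $e^{-2|B|^2}$.
Finally, the hubs contribute at most $|B|\sqrt W\le W$ to $\sum_vh_v(P)$. By the union bound, there is an
outcome with
\[
H(G)\le\bigl(8\sqrt{2L+1}+10\bigr)W\qquad\text{and}\qquad\Phi(G)=S\ge(L/2-1)W~.
\]
The remaining claims follow from Theorem~\ref{t:main}, Theorem~\ref{t:nalower} and (\ref{e:bip}).
\end{proof}

\section{Additional lemmas and proofs from Section~\ref{ss:adaptive}}
We use the following form of the sampling lemma of Karger, Klein and Tarjan~\cite{KKT95}.

\begin{lemma}\label{l:kkt}
Mark each edge of a multigraph on $r$ nodes independently with probability $q>0$. The expected number of
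edges whose endpoints are not connected by marked edges is at most $r/q$.
\end{lemma}
\begin{proof}
Scan the edges in a fixed order. Call an edge open if its endpoints are not connected by earlier marked
edges. Every edge counted in the statement is open. Each open edge is marked with probability $q$, and the
marked open edges form a forest. So $q$ times the expected number of open edges is at most $r$.
\end{proof}

\begin{lemma}\label{l:locate}
In either subroutine, suppose that the ordered list of $v$ has $d$ nodes, and that the edges from $v$ to them
are marked with probability $q$. The expected number of queries spent on locating $v$ in Step~2 is at most $qd$.
\end{lemma}
\begin{proof}
Let $d^+$ of the $d$ edges be positive. Node $v$ is located with probability at most $qd^+$, so we may assume
$d^+\ge1$. This event depends only on the marks, which are independent of the seeds and the orders. A negative
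neighbor $w$ is queried only if it is the first seed among $w$ and the $d^+$ positive neighbors. By symmetry
this has probability at most $1/(d^++1)$. So locating $v$ takes at most $1+(d-d^+)/(d^++1)\le d/d^+$ queries
in expectation.
\end{proof}

In the next two proofs $P$ is a partition that violates no edge. In both subroutines, linked nodes are connected
by queried positive edges, and a node is joined to its pivot by a positive edge. Hence $P^*$ refines $P$.

\begin{proof}[Proof of Lemma~\ref{l:near}]
Put $\beta=b^{4/5}$, and recall that $\mu D=b^2$. In expectation, the marked edges cost at most
$\mu qDn=\beta n$. By Lemma~\ref{l:locate}, so does locating nodes in Step~2. Step~3 costs at most
$\mu\sigma\eta Dn=\beta n$. By (\ref{e:h}), the probes of a node $v$ in Step~4 cost at most $h(z)$, where $z$ is
the list computed for $v$.

Suppose $v$ probes its own class $C\in P^*$, through an edge $(v,u)$. This edge is positive. As $C$ is not a
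singleton, $u$ has a pivot, and it was found in Step~3. So $v$ is connected by queried positive edges to the
group that defines $C$. An edge inside a class is therefore predicted correctly if both endpoints probe that
class. Consequently, every mistake is on a positive edge of one of three types.

\smallskip\noindent
(a) \textsl{An endpoint has no pivot.} A node with $d^+$ positive edges has no pivot with probability
$(1-\eta)^{d^+}$, and $d^+(1-\eta)^{d^+}\le1/\eta$. The expected number of these edges is at most
$n/\eta=\beta n$.

\smallskip\noindent
(b) \textsl{The two pivots are in different groups.} Condition on the seeds and the orders. Form a multigraph on
the seeds, with an edge $(p(u),p(v))$ for each positive edge $(u,v)$ whose endpoints both have pivots. The links
are exactly its marked edges. By Lemma~\ref{l:kkt}, the expected number of edges of this type is at most
$\eta n/q=b^{2/5}n\le\beta n$.

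\smallskip\noindent
(c) \textsl{Both endpoints are in one class, and an endpoint $v$ does not probe it.} Condition on Steps~1 and~2.
This fixes $P^*$ and leaves $R$ independent. For $C\in P^*$ let $a_C=|C\cap N(v)|$. Then $\E z_C=a_C$ and
$\Var\,z_C\le a_C/\sigma$. Now let $C$ be the class of $v$, and assume $a_C>0$. If $v$ does not probe $C$, it
accounts for at most $a_C$ mistakes, and $z_C\le h(z)$. In that case $a_C\le2h(z)$ or $z_C<a_C/2$. By Chebyshev's
inequality, the latter event has probability at most $4/(\sigma a_C)$. So $v$ accounts for at most
$2\,\E h(z)+4/\sigma\le2\,\E h(z)+4\beta$ expected mistakes.

\smallskip
Under the same conditioning, Lemma~\ref{l:perturb} gives
\[
\E\,h(z)\le h_v(P^*)+2(\mu D/\sigma)^{1/3}=h_v(P^*)+2\beta~.
\]
The probes of $v$ and its mistakes of type (c) thus cost at most $3h_v(P^*)+10\beta$ in expectation. Since
$\sum_vh_v(P^*)\le H(G)$, the total is at most $3H(G)+15\beta n$.
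\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:far}]
By Lemma~\ref{l:locate} and (\ref{e:level}), the expected cost of Step~2 is at most
\[
\sum_{i\ge1}2\mu q_iD_in_i=2\sum_{i\ge1}2^{-i/20}n_ib_i\le4\sum_{i\ge1}2^{-i/20}\Phi_i~.
\]
Consider a positive far edge with tail $v$ and head $u$. The pivot $p(v)$ exists. Call the edge \textsl{split} if
$p(v)$ and $u$ are in different classes of $P^*$. Condition on the orders and fix a level $i$. The pairs $(p(v),u)$
coming from the positive far edges of level $i$ form a multigraph on the nodes of level at least $1.1\,i$, and its
marked edges are links. By Lemma~\ref{l:kkt}, the expected total number of split edges is at most
\[
\sum_{i\ge1}\frac1{q_i}\sum_{j\ge1.1i}n_j
=\sum_{j\ge1}n_j\sum_{1\le i\le j/1.1}2^{21i/20}b_0
\le2\sum_{j\ge1}2^{21j/22}n_jb_0
\le4\sum_{j\ge1}2^{-j/22}\Phi_j~.
\]
All other positive far edges with tail $v$ lead to the class $C$ of $p(v)$. If $v$ probes $C$, the answer is positive.
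Since $C$ is connected by queried positive edges, these edges are then predicted correctly. If $v$ does not probe $C$,
there are at most $a_C\le h(a)$ of them. The probes of $v$ cost at most $h(a)$ by (\ref{e:h}), and $h(a)\le h_v(P^*)$ by
monotonicity. So the probes and the mistakes on edges that are not split cost at most $2\sum_vh_v(P^*)\le2H(G)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The edges of level $0$, the far edges, and the edge sets of the graphs $G_k$ partition $E$. The graphs $G_k$ with $k$
even are node-disjoint, so their optimal partitions extend to a single partition of $V$. The same holds for $k$ odd. By
monotonicity of $h$, we get $\sum_kH(G_k)\le2H(G)$.

A node of level $i\ge1$ belongs to at most two graphs $G_k$. In each of them the highest level satisfies $J<1.21\,i$.
Since $b_0\ge1$, we have $b_J^{4/5}\le2^{0.968\,i}b_0\le2^{-i/32}b_i$. By Lemma~\ref{l:near} and (\ref{e:level}), the near
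edges have expected cost at most $6H(G)+60\sum_{i\ge1}2^{-i/32}\Phi_i$. Adding level $0$ and Lemma~\ref{l:far}, the expected
cost of the algorithm is at most
\[
8H(G)+68\sum_{i\ge0}2^{-i/32}\Phi_i~.
\]
By Lemma~\ref{l:norms}, each $\Phi_i$ is at most $321\,H(G)$, so this is $\scO(H(G))$. The matching lower bound is
Theorem~\ref{t:lower}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:budget}]
By Theorem~\ref{t:lower}, the worst-case expected number of mistakes with budget $Q$ is at least
$(H_\mu(G)-16\mu Q)/16$ for every $\mu$. This is the first claim.

If $M^*(Q)>0$, run the full algorithm with $\mu=M^*(Q)/Q$. Then $H_\mu(G)\le M^*(Q)+\mu Q=2M^*(Q)=2\mu Q$, and
Theorem~\ref{t:main} bounds both the queries and the mistakes. Otherwise $M^*(Q)=0$. Since $H_\mu(G)=2\mu|E|$ for
$\mu\le1/|V|$, this forces $Q\ge2|E|$, and we may query every edge.
\end{proof}

\end{document}
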